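# The ω-Condition Number: Sharp Bounds for Iterative Methods with Random Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 Properties of ω and an Upper Bound for MINRES. 3 Lower Bounds for Arbitrary Methods. 4 Iteration Counts: ω vs ω⁻². 5 Conclusion.

**Abstract.** The ω-condition number of a positive definite matrix is the arithmetic mean of its eigenvalues divided by their geometric mean. Jung, Torregrosa-Belén and Wolkowicz proposed it as the basis for an average-case analysis of conjugate gradient type methods. We determine what such an analysis can give for the residual, in exact arithmetic, when the right-hand side is uniform on the unit sphere.

Fix $w>1$, consider all matrices of order $n$ with $\omega\le w$, and let $n\to\infty$. Over all adaptive randomized methods that use $k$ matrix–vector products, the best guaranteed mean squared residual: (i) tends to $1$ if $k=o(n^{1/3})$; (ii) is asymptotic to $\log w/\log(k^3/n)$ if $n^{1/3}\ll k\ll n$; and (iii) is still at least $\log w/(5\log n)$ when $k$ is a small multiple of $n$. For a fixed, sufficiently small root mean square tolerance $\varepsilon$ and large $n$, the optimal number of products is $(n\varepsilon^4w^{1/\varepsilon^2}/\log w)^{1/3}$, up to absolute constants. MINRES attains the upper bounds. If the measure $\sqrt{\omega(A^{-2})}$ is bounded instead, every fixed tolerance in $(0,1)$ takes $\Theta(n/\log n)$ products.

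## 1 Introduction

A condition number used to design preconditioners should say something about the work needed to solve the resulting system. In this paper we ask how much is said by
$$
\omega(A)=\frac{\operatorname{tr}(A)/n}{\det(A)^{1/n}},
$$
where $A$ is real, symmetric and positive definite of order $n$.

Jung, Torregrosa-Belén and Wolkowicz [10] regard $\omega$ as an average-case counterpart of the classical $\kappa=\lambda_{\max}/\lambda_{\min}$. They derive ω-optimal preconditioners and report that a smaller $\omega$ goes with fewer iterations to reach a given relative residual. They also put forward a second measure, $\omega^{-2}(A):=\sqrt{\omega(A^{-2})}$. In their conclusion they propose using $\omega$ to replace the worst-case analysis of conjugate gradient type methods by an average-case one.

We carry out this analysis for uniformly random right-hand sides and prove matching lower bounds. Averaging does help: at a fixed tolerance, order $n^{1/3}$ steps suffice, whereas the known bound in terms of $\omega$ is of order $n$. However, the dimension cannot be removed, however close the bound on $\omega$ is to $1$. The gain also disappears at tolerances of order $(\log n)^{-1/2}$.

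### 1.1 Background and Preliminaries

The measure $\omega$ appears in the work of Dennis and Wolkowicz [7] on secant updates. Kaporin [11] proved that the residuals $r_k$ of the conjugate gradient method (CG) satisfy $\|r_k\|\le(\omega^{n/k}-1)^{k/2}\|r_0\|$. Therefore
$$
\lceil n\log_2\omega(A)+\log_2(1/\varepsilon)\rceil \tag{1.1}
$$
steps give relative residual $\varepsilon$, for every right-hand side. Further numerical evidence in favour of $\omega$ is in [9]. Existing average-case analyses, e.g., [6, 14], prescribe a random matrix ensemble or properties of its spectral density. Here only a bound on $\omega$ is prescribed. We know of no earlier determination of the rate in this setting, even for MINRES.

Cube roots are familiar from a different parameter. Treating outlying eigenvalues separately, as Axelsson and Lindskog do [2], gives $O((\operatorname{tr}A/\lambda_{\min})^{1/3}\log(2/\varepsilon))$ steps; see Spielman and Woo [16]. Liu et al. [12] obtain this order, and a lower bound for randomized methods that matches it up to logarithms. These results do not settle our question. A bound on $\omega$ allows $\operatorname{tr}A/\lambda_{\min}$ to be exponential in $n$. Moreover, a random right-hand side puts almost no weight on a small hard block of the matrix.

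Lower bounds for randomized methods in terms of $\kappa$ have been proved using Wishart matrices [3], and by reduction to block Krylov methods [4, 8, 15]. The latter arguments need $n$ at least of order $k^2$, and we need to reach $n$ of order $k$. We borrow from [4, 8] the use of randomly rotated matrices and moment matching. We also use a classical form of the Fourier rank argument of Augustino et al. [1] and Childs [5]. In our construction the two moment-matched distributions govern which eigenvalues are *deleted* from a common list. This lets most of the outlying eigenvalues have bounded multiplicity, which keeps $\omega$ small.

### 1.2 Notation

We write $\mathbb S^n$ and $\mathbb S^n_{++}$ for the real symmetric and the positive definite matrices, with $\langle T,A\rangle=\operatorname{tr}(TA)$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We let $[J]=\{1,\dots,J\}$. Logarithms are natural, and $\log_+=\max\{\log,0\}$. A *random rotation* of a list $\Lambda$ of $n$ reals is $Q\operatorname{Diag}(\Lambda)Q^T$, with $Q$ Haar distributed on the orthogonal group.

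Throughout, $b$ is uniform on the unit sphere of $\mathbb R^n$ and independent of $A$. A *$k$-product method* $\mathcal A$ receives $b$, obtains at most $k$ products $Av_1,\dots,Av_k$, and returns a vector $x$. Each $v_i$, and $x$, is a Borel function of $b$, the earlier products and an independent random seed. Arithmetic is exact, and there is no other access to $A$. We set
$$
\rho(\mathcal A,A)=\mathbb E\|b-Ax\|^2,\qquad
R_n(k,w)=\inf_{\mathcal A}\ \sup_{A\in\mathbb S^n_{++},\ \omega(A)\le w}\rho(\mathcal A,A).
$$
The output $x=0$ shows that $R_n\le1$. We let $k_n(w,\varepsilon)$ be the least $k$ for which some $k$-product method has $\rho(\mathcal A,A)\le\varepsilon^2$ whenever $\omega(A)\le w$.

For $k$ steps of MINRES from the origin we write $\rho_k(A)$. This is a $k$-product method, and it minimizes $\|p(A)b\|$ over polynomials with $\deg p\le k$ and $p(0)=1$. Hence every such $p$ satisfies
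$$
n\rho_k(A)\le\sum_{i=1}^np(\lambda_i)^2. \tag{1.2}
$$

Finally, define
$$
\varphi(\lambda)=\lambda-1-\log\lambda,\qquad
\tau(k,r)=\frac{k^3}{r+k},\qquad
\Psi(\tau)=\begin{cases}\log\tau+\log\log\tau,&\tau\ge e,\\ \log\tau,&0<\tau<e.\end{cases}
$$
Differentiating with respect to $\log\tau$ gives
$$
\log t\le\Psi(t\tau)-\Psi(\tau)\le2\log t,\qquad t\ge1. \tag{1.3}
$$

### 1.3 Outline and Main Results

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following hold for each fixed $w>1$, as $n\to\infty$ with $k=k(n)$.*

1. *If $k=o(n^{1/3})$, then $R_n(k,w)\to1$.*
2. *If $k/n^{1/3}\to\infty$ and $k=o(n)$, then*
$$R_n(k,w)=(1+o(1))\,\frac{\log w}{\log(k^3/n)}.$$
3. *If $k\le cn\min\{1,\log w\}$, then $R_n(k,w)\ge\log w/(5\log n)$ for all large $n$.*
4. *For each fixed $\varepsilon\in(0,1)$, $k_n(w,\varepsilon)=\Theta(n^{1/3})$. If also $\varepsilon^2\le c\min\{1,\log w\}$, then for all $n\ge n_0(w,\varepsilon)$,*
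$$c\,\Gamma\le k_n(w,\varepsilon)\le C\,\Gamma,\qquad \Gamma=\left(\frac{n\,\varepsilon^4\,w^{1/\varepsilon^2}}{\log w}\right)^{1/3}.$$

*The upper bounds in Items 2 and 4 are attained by MINRES.*

By Item 3, for $1<w\le e$ the leading term of (1.1) can be improved by at most an absolute constant factor. This remains so if we average over $b$, allow any method, and ask only for a tolerance of order $(\log n)^{-1/2}$.

The second measure behaves differently.

**Theorem 1.2.** *Fix $w>1$, and define $R_n^-(k,w)$ like $R_n(k,w)$, but under the constraint $\omega^{-2}(A)\le w$. If $k\le n\log w/(4000\log n)$, then $R_n^-(k,w)\to1$. Conversely, for fixed $\varepsilon\in(0,1)$, MINRES reaches relative residual $\varepsilon$ within $(1+o(1))\,n\log w/\log n$ steps, for every such $A$ and every right-hand side.*

Thus, at a fixed tolerance, bounds on $\kappa$, $\omega$ and $\omega^{-2}$ guarantee $O(1)$, $\Theta(n^{1/3})$ and $\Theta(n/\log n)$ products, respectively.

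Items 2–4 follow from two nonasymptotic estimates, Theorems 2.3 and 3.7. For $\tau=\tau(k,r)\ge e$ and $n\ge2r+C_0k$, with $C_0$ an absolute constant, they show that the least bound on $n\log\omega$ that can force mean squared residual $r/n$ is
$$
r(\log\tau+\log\log\tau)+O(r+k).
$$
Section 2 proves the estimate for MINRES. Section 3 constructs the hard matrices. Section 4 proves the two main theorems and discusses diagonal preconditioning.

## 2 Properties of ω and an Upper Bound for MINRES

### 2.1 Basic Properties

**Lemma 2.1.** *Let $A\in\mathbb S^n_{++}$ and $\lambda,\sigma>0$.*

1. *$n\log\omega(A)\le\sum_i\varphi(\lambda_i)$, with equality if $\operatorname{tr}A=n$.*
2. *$\max\{0,\lambda/2-1\}\le\varphi(\lambda)\le\lambda+\log_+(1/\lambda)$. If $\lambda\le1$, then $\varphi(\lambda)\le\log(1/\lambda)$.*
3. *$(\Psi(\sigma)-3)(1-\lambda)^2\le(1+\sigma\lambda)\varphi(\lambda)$.*

*Proof.* Item 1 follows from $n\log(\operatorname{tr}A/n)\le\operatorname{tr}A-n$. Item 2 is immediate from the definition and $\log\lambda\le\min\{\lambda-1,\lambda/2\}$.

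For Item 3, put $\ell=\log\sigma$. We may assume $\ell\ge2$, since otherwise $\Psi(\sigma)<3$. We have
$$
\varphi(\lambda)=(1-\lambda)^2g(\lambda),\qquad g(\lambda)=\int_0^1\frac{t\,dt}{1-t+t\lambda}.
$$
Here $g$ is decreasing and $\lambda g(\lambda)$ is increasing. For $\lambda<1$ we also have $g(\lambda)\ge\varphi(\lambda)\ge\log(1/\lambda)-1$.

Let $y=\sigma\lambda$. If $y\le1$, then
$$
(1+y)g(\lambda)\ge\ell-1+y(\ell-1)-\log y\ge\ell+\log(\ell-1)\ge\Psi(\sigma)-1.
$$
If $y\ge1$, use the first monotonicity property when $y\le2$ and the second when $y\ge2$. This gives
$$
(1+y)g(\lambda)\ge2g(2/\sigma)\ge2\ell-2-2\log2\ge\ell+\log\ell-3. \qquad\square
$$

**Lemma 2.2.** *Let $m\ge1$ be an integer, $d=2m+1$, $L>0$ and $\sigma=d^2/(\pi^2L)$. There is a polynomial $q$ of degree $m$ with $q(0)=1$ and $q(\lambda)^2\le1/(1+\sigma\lambda)$ on $[0,L]$.*

*Proof.* Define $q(L\sin^2\theta)=\sin(d\theta)/(d\sin\theta)$. Its zeros are $L\sin^2(j\pi/d)$, $j\in[m]$. The smallest zero $\zeta$ lies in $[4L/d^2,\,1/\sigma]$.

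On $[0,\zeta]$, the factorization of $q$ gives $0\le q(\lambda)\le1-\lambda/\zeta\le1-\sigma\lambda$, which suffices. On $[\zeta,L]$, we have $y:=d^2\lambda/L\ge4$ and $q(\lambda)^2\le1/y\le1/(1+y/\pi^2)$. $\square$

### 2.2 The Mean Squared Residual

**Theorem 2.3.** *Let $A\in\mathbb S^n_{++}$, $k\ge1$ and $0<r\le n\rho_k(A)$. Then*
$$
n\log\omega(A)\ge r\big(\Psi(\tau(k,r))-15\big).
$$

*Proof.* Write $\tau=\tau(k,r)$ and scale $A$ to have trace $n$. If $k\le2$, then $\tau\le4$ and the right side is negative. So let $k\ge3$. Also $k<n$, since $\rho_k(A)>0$.

Let $d=2m+1$ be the largest odd integer not exceeding $k$. Then $m\ge k/4$ and $d\ge3k/4$. Apply Lemma 2.2 with $L=\lambda_{m+1}$. As in [2], we remove the $m$ largest eigenvalues by setting
$$
p(\lambda)=(1-\lambda)\,q(\lambda)\prod_{i=1}^m(1-\lambda/\lambda_i).
$$
This has degree $d\le k$, and the last $m$ factors lie in $[0,1]$ on $[0,L]$. By (1.2),
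$$
r\le\sum_{i>m}\frac{(1-\lambda_i)^2}{1+\sigma\lambda_i}.
$$
Lemma 2.1 now gives
$$
n\log\omega(A)\ge m\max\{0,L/2-1\}+r(\Psi(\sigma)-3). \tag{2.1}
$$

Put $L_*=16(r+k)/k$ and $\sigma_*=d^2/(\pi^2L_*)$, so that $\sigma_*\ge\tau/281$. We claim that the right side of (2.1) is at least $r(\Psi(\sigma_*)-3)$. If $L\le L_*$, this holds because $\sigma\ge\sigma_*$. If $L=tL_*$ with $t>1$, the first term is at least $mL/4\ge tr$. By (1.3), $\Psi(\sigma)\ge\Psi(\sigma_*)-2\log t$, and $t\ge2\log t$ proves the claim.

Finally, (1.3) gives $\Psi(\sigma_*)\ge\Psi(\tau)-2\log281\ge\Psi(\tau)-12$. $\square$

## 3 Lower Bounds for Arbitrary Methods

We construct a random positive definite matrix with small $\omega$ that a method can hardly distinguish from a matrix with a large null space. For the singular matrix, the component of $b$ in the null space stays in the residual. One extra product reveals the residual, so the residual must be large for the positive definite matrix too.

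### 3.1 Preliminaries

For a partition $\pi$ of $[2d]$ into pairs, let $e_\pi\in(\mathbb R^n)^{\otimes2d}$ have entry $1$ at $(i_1,\dots,i_{2d})$ if paired indices are equal, and entry $0$ otherwise. We use the following standard results.

**Fact 3.1.**

1. *(Wick's formula.) If $G\in\mathbb R^{n\times n}$ has independent standard normal entries, then $\mathbb E\,G^{\otimes2d}=\sum_\pi e_\pi e_\pi^T$.*
2. *(First fundamental theorem for the orthogonal group [17].) A tensor fixed by $Q^{\otimes2d}$ for all orthogonal $Q$ is a linear combination of the $e_\pi$.*
3. *If $X$ is a sum of independent Bernoulli variables with $\mathbb EX\le\mu$, and $s\ge1$ is an integer, then $\mathbb P(X\ge s)\le\mu^s/s!$. This is at most $e^{-s}$ when $s\ge e^2\mu$.*
4. *(Azuma–Hoeffding.) A martingale with $W_0=0$ and increments in $[-1,1]$ satisfies $\mathbb P(|W_M|\ge\Delta)\le2e^{-\Delta^2/(2M)}$.*

For a probability measure $\mu$ on $\mathbb S^n$, let $\widehat\mu(T)=\int e^{\mathrm i\langle T,A\rangle}d\mu(A)$. The next lemma is a classical version of the principle used for quantum queries in [1, 5].

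**Lemma 3.2.** *Suppose that $\widehat\mu(T)=\widehat\nu(T)$ for all $T\in\mathbb S^n$ of rank at most $2K$. For any $K$-product method, the joint law of $b$, the seed and the products is the same for $A\sim\mu$ as for $A\sim\nu$.*

*Proof.* Condition on $b$ and the seed, and use induction on $K$. The case $K=0$ is trivial.

Let $v$ be the first query, and put $S_z=(vz^T+zv^T)/2$ for $z\in\mathbb R^n$. Then $z^TAv=\langle S_z,A\rangle$ and $\operatorname{rank}S_z\le2$. So $Av$ has the same law $\chi$ under both measures.

Let $\mu_y,\nu_y$ be the conditional laws of $A$ given $Av=y$. If $\operatorname{rank}T\le2K-2$, then for all $z$,
$$
\int e^{\mathrm iz^Ty}\big(\widehat\mu_y(T)-\widehat\nu_y(T)\big)\,d\chi(y)=\widehat\mu(T+S_z)-\widehat\nu(T+S_z)=0.
$$
Thus $\widehat\mu_y(T)=\widehat\nu_y(T)$ for $\chi$-almost every $y$. By a countable dense set and continuity in $T$, the exceptional set can be chosen independently of $T$. The induction hypothesis applies to $\mu_y,\nu_y$ and the remaining $K-1$ products. $\square$

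### 3.2 Deleting One Pair of Eigenvalues

**Lemma 3.3.** *Let $\nu_+,\nu_-$ be probability measures on a finite set $Z\subset\mathbb R$ whose moments agree up to degree $p$. Let $\Lambda$ be a list of $n+2$ reals that contains each $z\in Z$ at least twice. Let $A_z$ be a random rotation of $\Lambda$ with two copies of $z$ deleted. Then for all $T\in\mathbb S^n$ of rank at most $p$,*
$$
\sum_{z\in Z}\nu_+(z)\,\mathbb Ee^{\mathrm i\langle T,A_z\rangle}=\sum_{z\in Z}\nu_-(z)\,\mathbb Ee^{\mathrm i\langle T,A_z\rangle}.
$$

*Proof.* Put $c_z=\nu_+(z)-\nu_-(z)$. Let $G$ be as in Fact 3.1 and independent of $A_z$. The law of $G$ is rotation invariant and its rows are independent. So for small real $t$,
$$
\mathbb E\exp\big(\tfrac t2\langle GTG^T,A_z\rangle\big)=\det(I-tzT)\prod_{\lambda\in\Lambda}\det(I-t\lambda T)^{-1/2}.
$$
The right side is a polynomial in $z$ of degree at most $\operatorname{rank}T\le p$. Its sum against $c_z$ therefore vanishes. Comparing Taylor coefficients in $t$ gives
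$$
\sum_zc_z\,\mathbb E\langle GTG^T,A_z\rangle^d=0,\qquad d\ge1. \tag{3.1}
$$

It remains to remove $G$. Fix $d$, regard matrices as elements of $(\mathbb R^n)^{\otimes2}$, and let $U=\sum_zc_z\,\mathbb EA_z^{\otimes d}$. Let $\Pi$ be the orthogonal projection onto
$$
\mathcal W=\operatorname{span}\{T^{\otimes d}:T\in\mathbb S^n,\ \operatorname{rank}T\le p\}.
$$
For every $B\in\mathbb R^{n\times n}$ we have $B^{\otimes2d}\,T^{\otimes d}=(BTB^T)^{\otimes d}$. Hence $\mathcal W$ is invariant under $B^{\otimes2d}$ and its transpose, and $\Pi$ commutes with $B^{\otimes2d}$.

Let $\mathcal K=\mathbb E\,G^{\otimes2d}$, a symmetric operator. Equation (3.1) says that $\Pi\mathcal KU=0$, so $\mathcal K\Pi U=0$. By Wick's formula, $\sum_\pi\langle e_\pi,\Pi U\rangle^2=0$.

On the other hand, $U$ is fixed by $Q^{\otimes2d}$ for all orthogonal $Q$, and so is $\Pi U$. Thus $\Pi U$ lies in the span of the $e_\pi$, and it must be zero. This means that $\sum_zc_z\mathbb E\langle T,A_z\rangle^d=0$ for all $d\ge1$. The same holds for $d=0$. The matrices $A_z$ are bounded, so we may sum the exponential series. $\square$

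Lemma 3.3 is related to the dual Cauchy identity for zonal polynomials [13]. For $T$ of rank one it is a divided difference identity for B-splines, as the smallest case shows.

**Example 3.4.** Let $\Lambda=(0,0,1,1,2,2)$, $\nu_+=\frac12(\delta_0+\delta_2)$ and $\nu_-=\delta_1$, so that $p=1$. A diagonal entry of $A_0$, $A_2$ or $A_1$ is uniform on $[1,2]$, $[0,1]$ or $[0,2]$, respectively. Both mixtures give the uniform law on $[0,2]$.

We now choose the two measures. Let $J\ge1$ be an integer, and let $a,a',h>0$ satisfy
$$
\eta:=a/a'\le1/300,\qquad a'\le h/2. \tag{3.2}
$$
Define
$$
\xi=8aa'/h^2,\qquad z_j=hJ^2\sin^2\frac{j\pi}{2J},\quad 0\le j\le J.
$$
Then $\xi\le2\eta$ and $hj^2\le z_j\le\min\{3hj^2,hJ^2\}$. We call the elements of $Z=\{0,a,a',z_1,\dots,z_J\}$ *nodes*.

**Lemma 3.5.** *There are probability measures $\nu_+,\nu_-$ on $Z$ whose moments agree up to degree $J+1$, and a number $\beta\in(0,4\eta]$, such that*
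$$
\nu_-(0)=\nu_-(a')=\nu_+(a)=0,\qquad\nu_+(a')=\beta\nu_+(0),\qquad\nu_+(z_j)+\nu_-(z_j)\le\xi/j^4\quad(j\in[J]).
$$

*Proof.* Let $\theta_0=\theta_J=1$, and $\theta_j=2$ otherwise. We have $\sum_{j=0}^{2J-1}(-1)^j\cos(lj\pi/J)=0$ for $0\le l<J$. Hence $\sum_{j=0}^J(-1)^j\theta_jf(z_j)=0$ for every polynomial $f$ of degree less than $J$. Put
$$
\gamma_j=\frac{\theta_j\,aa'}{(z_j-a)(z_j-a')}.
$$
Then $\gamma_0=1$, and $0<\gamma_j\le8aa'/z_j^2\le\xi/j^4$ for $j\in[J]$.

On polynomials of degree at most $J+1$, the functional $P\mapsto\sum_j(-1)^j\gamma_jP(z_j)$ vanishes at all multiples of $(z-a)(z-a')$. So there are $\alpha,\beta$ with
$$
\sum_{j=0}^J(-1)^j\gamma_jP(z_j)=\alpha P(a)-\beta P(a'),\qquad\deg P\le J+1. \tag{3.3}
$$
Taking $P=a'-z$ and $P=a-z$ gives
$$
\alpha(a'-a)=a'+\sum_{j=1}^J\frac{(-1)^{j-1}\theta_jaa'}{z_j-a},\qquad
\beta(a'-a)=a+\sum_{j=1}^J\frac{(-1)^{j-1}\theta_jaa'}{z_j-a'}.
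$$
Each alternating sum lies between zero and its first term. Thus $\alpha>0$ and $a\le\beta(a'-a)\le3a$, so $0<\beta\le4\eta$.

By (3.3), the positive measures
$$
\beta\delta_{a'}+\sum_{j\text{ even}}\gamma_j\delta_{z_j}\qquad\text{and}\qquad\alpha\delta_a+\sum_{j\text{ odd}}\gamma_j\delta_{z_j}
$$
have the same moments up to degree $J+1$. Their common mass is at least $\gamma_0=1$. Dividing by it gives $\nu_+$ and $\nu_-$. $\square$

### 3.3 Deleting Many Pairs

Keep the parameters in (3.2). For an integer $N\ge1$, define
$$
M=2N+J+100,\qquad\Delta=\sqrt{12M\log M},\qquad u=\lceil50\eta M+5\log M\rceil,
$$
$$
s_j=\Big\lceil e^2M\xi/j^4+125\sqrt{J/j}\,\Big\rceil,\qquad j\in[J].
$$
We have $s_j\le e^2M\xi/j^4+126\sqrt{J/j}$ and $\sum_j\sqrt{J/j}\le2J$. Therefore
$$
\sum_js_j\le9M\xi+252J,\qquad\sum_js_jz_j\le37M\xi h+252hJ^3. \tag{3.4}
$$

**Proposition 3.6.** *Assume (3.2) and*
$$
J\ge\max\{2k+1,\,M^{0.3}\},\qquad n\ge2\Big(N+4\eta N+\Delta+1+\sum_js_j\Big). \tag{3.5}
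$$
*For every $k$-product method $\mathcal A$ there is $A\in\mathbb S^n_{++}$ with $\rho(\mathcal A,A)>(2N-2)/n$. Its eigenvalue list consists of at most $2(N+u)$ copies of $a$, at most $4\Delta+2$ copies of $a'$, at most $2s_j$ copies of $z_j$ for each $j\in[J]$, and copies of $1$.*

*Proof.* Take $\nu_\pm$ and $\beta$ from Lemma 3.5. Give the nodes the following *supplies*, counted in pairs:

| node | $0$ | $a$ | $a'$ | $z_j$ |
|---|---|---|---|---|
| supply | $N$ | $M$ | $\lceil\beta N+\Delta\rceil$ | $s_j$ |

By (3.5), we can add copies of $1$ to these pairs to obtain a list $\Lambda^+$ of length $n+2M$.

Call a sequence $H$ of $M$ nodes *feasible* if no node occurs more often than its supply. For feasible $H$, delete one pair from $\Lambda^+$ for each entry of $H$, and let $A_H$ be a random rotation of what remains. With $x$ the output of $\mathcal A$ on $A_H$, put
$$
F(H)=\mathbb E\min\{\|b-A_Hx\|^2,\ \theta\},\qquad\theta=2N^2/n.
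$$
Put $F(H)=0$ for infeasible $H$.

Draw $Y_1^+,\dots,Y_M^+$ from $\nu_+$ and $Y_1^-,\dots,Y_M^-$ from $\nu_-$, all independently. Let $t_*$ be the index of the $N$th zero among the $Y_t^+$, or $M$ if there is no such index. For $0\le t\le M$, let $H_t$ have $i$th entry $Y_i^+$ if $i\le\min\{t,t_*\}$, and $Y_i^-$ otherwise. Thus $H_0$ deletes no zeros, while $H_M$ is designed to delete all of them.

Let $\mathcal G$ be the event that:

- (a) for each $j\in[J]$, fewer than $s_j$ of the $2M$ draws equal $z_j$;
- (b) fewer than $u$ of the $2M$ draws lie in $\{a',z_1,\dots,z_J\}$;
- (c) $\big|\sum_{t\le t_*}\big(\mathbf 1\{Y_t^+=a'\}-\beta\,\mathbf 1\{Y_t^+=0\}\big)\big|<\Delta$.

The rest of the argument consists of three claims.

**Claim 1:** $\mathbb P(\mathcal G^c)\le M^{-4}$.

We use Fact 3.1. The count in (a) has mean at most $M\xi/j^4$. If $j\ge M^{0.27}$, this mean is at most $M^{-0.08}$. As $s_j\ge125$, the failure probability is at most $M^{-10}$. If $j<M^{0.27}$, then $s_j\ge125M^{0.015}\ge5\log M$. The failure probability is then at most $e^{-s_j}\le M^{-5}$.

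The count in (b) has mean at most $6.2\eta M$, so (b) fails with probability at most $e^{-u}\le M^{-5}$. The sum in (c) is a stopped martingale, so (c) fails with probability at most $2M^{-6}$. The total is at most $(J+2)M^{-5}\le M^{-4}$.

**Claim 2:** On $\mathcal G$, both $H_0$ and $H_M$ are feasible. The matrix $A_{H_0}$ has nullity $2N$, and $A_{H_M}$ has a spectrum of the stated form.

Since $M\ge100$ and $\eta\le1/300$, we have $u\le M/2$. No $Y_t^+$ equals $a$, so by (b) at least $M/2\ge N$ of them are zero. Hence $H_M$ contains exactly $N$ zeros.

By (c), the number of occurrences of $a'$ in $H_M$ is strictly between $\beta N-\Delta$ and $\beta N+\Delta$. It is less than the supply, and at most $2\Delta+1$ pairs remain. By (a), the supplies of the $z_j$ suffice. By (b), at least $M-N-u$ entries of $H_M$ equal $a$, so at most $N+u$ such pairs remain.

The sequence $H_0$ contains neither $0$ nor $a'$, and it is feasible by (a).

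**Claim 3:** $|\mathbb EF(H_t)-\mathbb EF(H_{t-1})|\le\theta M^{-4}$ for $t\in[M]$.

If $t_*<t$, the two sequences coincide. Otherwise they differ only in position $t$, and their other entries are
$$
H'=(Y_1^+,\dots,Y_{t-1}^+,Y_{t+1}^-,\dots,Y_M^-).
$$
Note that $t_*\ge t$ if and only if $Y_1^+,\dots,Y_{t-1}^+$ contain fewer than $N$ zeros.

Let $\mathcal E$ be the event that $t_*\ge t$ and every node occurs in $H'$ strictly fewer times than its supply. This event is determined by $H'$, and the draws $Y_t^\pm$ are independent of $H'$. By the counts in Claim 2, $\mathcal E\supseteq\mathcal G\cap\{t_*\ge t\}$.

Condition on a value of $H'$ in $\mathcal E$. Deleting its pairs from $\Lambda^+$ leaves $n+2$ numbers, including a pair of every node. Lemma 3.3 applies with $p=J+1\ge2(k+1)$. The quantity $\|b-Ax\|^2$ is obtained by running $\mathcal A$ and making the one further product $Ax$. By Lemma 3.2, $F(H_t)$ and $F(H_{t-1})$ have the same conditional expectation.

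The remaining event $\{t_*\ge t\}\setminus\mathcal E$ is contained in $\mathcal G^c$, and $0\le F\le\theta$. This proves Claim 3.

To finish, let $X$ be the squared norm of the projection of $b$ on a fixed subspace of dimension $2N$. Then
$$
\mathbb EX=\frac{2N}n,\qquad\mathbb EX^2=\frac{2N(2N+2)}{n(n+2)}\le\frac{8N^2}{n^2}.
$$
On $\mathcal G$, the projection of $b-A_{H_0}x$ on the null space of $A_{H_0}$ equals that of $b$. Since $\min\{X,\theta\}\ge X-X^2/(4\theta)$, we get $F(H_0)\ge(2N-1)/n$ on $\mathcal G$. Claims 1 and 3, with $M\ge2N$, now give
$$
\mathbb E\big[F(H_M)\mathbf 1_{\mathcal G}\big]\ge\frac{2N-1}n-(M+2)M^{-4}\theta>\frac{2N-2}n.
$$
So some realization of $A_{H_M}$ on $\mathcal G$ has the required mean squared residual. Claim 2 gives its spectrum. $\square$

### 3.4 The ω-Condition Number of the Hard Matrices

**Theorem 3.7.** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$ and $r>0$ satisfy $\tau:=\tau(k,r)\ge e$, and let $n\ge2r+C_0k$. For every $k$-product method $\mathcal A$ there is $A\in\mathbb S^n_{++}$ with*
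$$
\rho(\mathcal A,A)>\frac rn\qquad\text{and}\qquad n\log\omega(A)\le r\Psi(\tau)+C_0(r+k).
$$

*Proof.* All implied constants in this proof are absolute. Put $S=r+k$ and choose
$$
N=\lceil r/2\rceil+1,\quad J=2k+1,\quad h=\frac S{kJ^2},\quad a'=\frac h2,\quad\eta=\frac1{300\log\tau},\quad a=\eta a'.
$$
Then (3.2) holds and $1/(9\tau)\le h\le1/(4\tau)$. Since $e\le\tau\le k^2$, we have $k\ge2$ and $J\ge5$. Also $M\le r+2k+105\le55S$.

We check (3.5). First, $k^3\ge eS$ gives
$$
J^{10/3}\ge1.7J^3\ge125+5.6k^3\ge125+15S\ge M.
$$
In particular $\log M=O(k)$, and so $\Delta\le M/20+60\log M=M/20+O(k)$. By (3.4), $\sum_js_j\le0.06M+O(k)$. The dimension required in (3.5) is therefore at most $2r+O(k)$. For $C_0$ large enough, Proposition 3.6 gives $A$ with $\rho(\mathcal A,A)>r/n$.

We bound $n\log\omega(A)$ by $\sum_i\varphi(\lambda_i)$, using Lemma 2.1. The eigenvalue $1$ contributes nothing. Next,
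$$
\log(1/a)\le\log(5400\,\tau\log\tau)\le\Psi(\tau)+9\le11\log\tau.
$$
Hence $\eta\log(1/a)\le1$ and $\log(1/a)\le22\log S$. Since $2N\le r+4$, the eigenvalues $a$ and $a'$ contribute at most
$$
(2N+2u+4\Delta+2)\log(1/a)\le r(\Psi(\tau)+9)+O(M)+O(\Delta\log S)=r\Psi(\tau)+O(S).
$$

For the nodes $z_j$, the bound (3.4) and $hJ^3\le3S$ give $\sum_js_jz_j=O(S)$. As $hJ^2\ge1$, we also have
$$
\log_+(1/z_j)\le\min\{\log(1/a),\ 2\log(J/j)\}.
$$
Comparison with an integral gives $\sum_j\sqrt{J/j}\,\log(J/j)\le4J$. Therefore
$$
\sum_js_j\log_+(1/z_j)\le9M\xi\log(1/a)+1008J=O(S).
$$
Adding the contributions proves the theorem. $\square$

## 4 Iteration Counts: ω vs ω⁻²

### 4.1 Stagnation

A second choice of parameters in Proposition 3.6 forces almost the whole of $b$ to remain in the residual. Fix $\vartheta\in(0,1)$. Suppose that $k=o(n)$, and let $g=g(n)\to\infty$ with $g\le n^{1/4}$. Take
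$$
N=\lfloor\vartheta n/2\rfloor,\quad J=\max\{2k+1,\lceil n^{0.31}\rceil\},\quad a=1,\quad a'=g,\quad h=g^2. \tag{4.1}
$$
Then $\eta=1/g$ and $\xi=8/g^3$. For large $n$, condition (3.2) holds and $M\le n$, so $J\ge M^{0.3}$. By (3.4), the dimension required in (3.5) is $\vartheta n+o(n)$.

Thus for every $k$-product method, Proposition 3.6 gives a matrix $A$ with $\rho(\mathcal A,A)>\vartheta-4/n$. All its eigenvalues are at least $1$.

*Proof of Theorem 1.1, Item 1.* Here $J^3=o(n)$, so we may take $g=(n/J^3)^{1/4}$ in (4.1). By Lemma 2.1 and (3.4),
$$
n\log\omega(A)\le(4\Delta+2)g+2\sum_js_jz_j=O\big(g\sqrt{n\log n}+n/g+g^2J^3\big)=o(n).
$$
Hence $\omega(A)\le w$ for large $n$, and $\liminf R_n(k,w)\ge\vartheta$. Let $\vartheta\uparrow1$. $\square$

### 4.2 Rates and Iteration Counts for ω

*Proof of Theorem 1.1, Item 2.* Let $\ell=\log(k^3/n)$, which tends to infinity. Fix $\vartheta>0$ and put $r=\vartheta n\log w/\ell$. Then $r+k=o(n)$, and for large $n$,
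$$
e^\ell\le\tau(k,r)\le\frac{k^3}r=\frac{\ell e^\ell}{\vartheta\log w}.
$$
Hence $r\Psi(\tau(k,r))=(\vartheta+o(1))\,n\log w$.

If $\vartheta>1$, Theorem 2.3 shows that, for large $n$, $\rho_k(A)<r/n$ whenever $\omega(A)\le w$. If $\vartheta<1$, Theorem 3.7 gives $R_n(k,w)\ge r/n$ for large $n$. Let $\vartheta\to1$ from both sides. $\square$

*Proof of Item 3.* Let $c\le1/(2C_0)$. As $R_n$ is nonincreasing in $k$, we may take $k=\lfloor cn\min\{1,\log w\}\rfloor$. Put $r=n\log w/(5\log n)$. For large $n$, we have $e\le\tau(k,r)\le n^2$ and $n\ge2r+C_0k$. Moreover,
$$
r\Psi(\tau(k,r))+C_0(r+k)\le\big(\tfrac25+\tfrac12+o(1)\big)\,n\log w.
$$
Theorem 3.7 gives the result. $\square$

*Proof of Item 4.* Put $r=n\varepsilon^2$ and $y=\varepsilon^{-2}\log w$, so that $ry=n\log w$.

For $k=\lfloor Bn^{1/3}\rfloor$ with $B$ fixed, $\tau(k,r)\to B^3/\varepsilon^2$. Choose $B$ with $\Psi(B^3/\varepsilon^2)>y+15$. For large $n$, Theorem 2.3 then gives $\rho_k(A)<\varepsilon^2$ whenever $\omega(A)\le w$. Item 1 gives $\liminf k_n(w,\varepsilon)/n^{1/3}>0$. This proves the first assertion.

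Now assume $\varepsilon^2\le c\min\{1,\log w\}$ with $c\le1/4$, so that $y\ge1/c$ and $r\le n/4$. Put $\tau_1=e^y/y$. Then $\Gamma^3=r\tau_1$ and
$$
\Psi(\tau_1)=y+\log\Big(1-\frac{\log y}y\Big)\in[y-1,\,y].
$$
For $k=\lfloor B\Gamma\rfloor$ with $B$ fixed, we have $k=o(r)$ and $\tau(k,r)\to B^3\tau_1$.

With $B=e^6$, (1.3) gives $\Psi(B^3\tau_1)\ge y+17$. By Theorem 2.3, $k$ steps of MINRES suffice for large $n$.

With $B=e^{-(C_0+1)/3}$, (1.3) gives $\Psi(B^3\tau_1)\le y-C_0-1$. Also $B^3\tau_1>e$ if the absolute constant $c$ is small enough. For large $n$, Theorem 3.7 applies, and its bound on $n\log\omega(A)$ is at most $ry$. So $k_n(w,\varepsilon)>\lfloor B\Gamma\rfloor$. Finally, decrease $c$ so that $c\le B$. $\square$

### 4.3 Iteration Counts for ω⁻²

*Proof of Theorem 1.2.* For the lower bound, use (4.1) with $g=n^{1/4}$. For large $n$, the eigenvalues of $A$ lie in $[1,n^3]$. Thus $\operatorname{tr}A^{-2}\le n$, and
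$$
n\log\omega^{-2}(A)=\frac n2\log\frac{\operatorname{tr}A^{-2}}n+\log\det A\le3\log n\,\Big(4\Delta+2+2\sum_js_j\Big).
$$
By (3.4), this is at most $3024\,k\log n+o(n)$, which is less than $n\log w$ for large $n$. Let $\vartheta\uparrow1$.

For the upper bound, scale $A$ so that $\operatorname{tr}A^{-2}=n$. Then $\lambda_n\ge n^{-1/2}$, and Lemma 2.1 gives $\sum_i\varphi(\lambda_i^{-2})\le2n\log w$. Each eigenvalue above $n$ contributes at least $2\log n-1$ to this sum. So there are at most $2n\log w/(2\log n-1)$ of them.

Take the Chebyshev polynomial for $[n^{-1/2},n]$ of degree $\lceil n^{3/4}\log(2/\varepsilon)\rceil$, normalized to equal $1$ at the origin. Its modulus on that interval is at most $\varepsilon$. Multiplying it by $\prod_{\lambda_i>n}(1-\lambda/\lambda_i)$ gives a polynomial $p$ with $p(0)=1$ and $\|p(A)\|\le\varepsilon$. Its degree is at most $(1+o(1))\,n\log w/\log n$. $\square$

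**Remark 4.1.** The inequality $\kappa\le2\,\omega^{-2}$ displayed in [10, Remark 2.5] would imply a bounded iteration count. It lacks the exponent $n$ that is present in the bound $\kappa\le4\omega^n$, also quoted in [10]. For example, $\operatorname{Diag}(1,\dots,1,t)$ with $t>1$ has $\kappa=t$ and $\omega^{-2}\le t^{1/n}$.

### 4.4 Diagonal Preconditioning and CG

**Remark 4.2 (The hard matrices for MINRES can be optimally scaled).** The value $\rho_k(A)$ depends only on the spectrum of $A$. When $n$ is a power of two, we may therefore take the eigenvectors of a hard matrix to be the columns of a normalized Hadamard matrix. Then $A$ and $A^{-2}$ have constant diagonals, so the Hadamard product $A^{-1}\circ A^{-1}$ has constant row sums. By [10, Proposition 2.1 and Theorem 2.2], the identity is an optimal diagonal preconditioner for both $\omega$ and $\omega^{-2}$.

It is optimal for $\kappa$ as well. The extreme eigenvectors $v_1,v_n$ have entries of equal modulus, so every positive diagonal $D$ satisfies
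$$
\kappa(DAD)\ge\frac{v_1^TAv_1}{v_1^TD^{-2}v_1}\cdot\frac{v_n^TD^{-2}v_n}{v_n^TAv_n}=\kappa(A).
$$
For these $n$, all our lower bounds for MINRES thus hold on matrices that are already optimally scaled for all three measures.

**Remark 4.3 (CG).** Suppose that the solution $x^*$ is drawn so that $A^{1/2}x^*$ is uniform on the unit sphere. The energy norm error of CG, started at the origin, is $\min_p\|p(A)A^{1/2}x^*\|$ over $\deg p\le k$ and $p(0)=1$. This has the same law as the MINRES residual studied above. All our upper and lower bounds for MINRES therefore hold for CG in this model.

## 5 Conclusion

We have determined how far an average-case analysis based on $\omega$ alone can go for uniformly random right-hand sides. Under a fixed bound on $\omega$, no method can guarantee a fixed reduction of the residual in $o(n^{1/3})$ products. Between $n^{1/3}$ and $n$, the optimal mean squared residual is asymptotically proportional to the logarithm of that bound, and MINRES attains it with the exact leading constant. This gives a precise average-case meaning to the objective minimized in [10]. At a fixed tolerance, a bound on $\omega^{-2}$ gives a much weaker guarantee than a bound on $\omega$.

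Our lower bounds concern the least favourable matrix with the given condition number, and methods that access it only through products. They do not conflict with the good performance observed on particular matrices in [9, 10]. We have not optimized the absolute constants. In particular, we have not determined the multiple of $n$ at which the logarithmic rate ends. For $1<w\le e$, it lies between $c\log w$ and $\log_2w$, by Theorem 1.1 and (1.1).
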